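# Adaptive Procedures beyond Signs: False Discovery Rate Control over Convex Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sign declaration chooses one of two labels and is tested with a two-sided $p$-value. We show that for a Gaussian mean vector the two-sided $p$-value pays for any number of labels, provided they are disjoint open convex sets. Examples are sign patterns, rankings and the identity of the best treatment. The covariance may be completely unknown, and the dimension may exceed the sample size. For independent units, this gives adaptive procedures that control the false discovery rate of the declared labels in finite samples. The main tool is a hazard rate inequality for the minimum of arbitrarily correlated Student statistics. We also prove a distribution-free counterpart for sign tests. For sign tests, and for Gaussian data with known covariance, every two-sided sequential boundary for one parameter remains valid whatever the number of labels.

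## 1 Introduction

Suppose that $m$ independent units, such as genes or experiments, give estimates $z_i$ of effect vectors $\theta_i\in\mathbb R^{d_i}$, $i\in[m]\equiv\{1,\dots,m\}$. For each unit we want a qualitative conclusion: which coordinates are positive, which is largest, or how they are ordered. The possible conclusions, or *labels*, are disjoint cells of the parameter space. The data suggest the cell $\hat a_i$ that contains $z_i$. A procedure declares these labels for a set $\mathcal R\subseteq[m]$, and its error rate is

$$
\mathrm{FDR}_{\rm lab}\equiv\mathbb E\left[\frac{|\{i\in\mathcal R:\hat a_i\text{ is false}\}|}{1\vee|\mathcal R|}\right].
$$

With the cells $(-\infty,0)$ and $(0,\infty)$, this is the directional false discovery rate of Benjamini and Yekutieli (2005). Leung and Tran (2022) proved, under monotone likelihood ratios, that the adaptive procedure of Storey, Taylor and Siegmund (2004) controls it. Their key observation is that a two-sided $p$-value is *uniformly conservative* when the observed sign is wrong.

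It is natural to read the factor two in that $p$-value as a correction for two labels, and to expect a factor $K$ for $K$ labels. There are $2^d$ sign patterns and $d!$ rankings, so such a factor would be costly. Existing treatments of multidimensional decisions adjust for multiplicity within each unit (Guo, Sarkar and Peddada, 2010) or work in a mixture model (Mary-Huard et al., 2021). For general regions there are approximate $p$-values (Efron and Tibshirani, 1998; Terada and Shimodaira, 2017).

The closest exact results concern the verification of a winner in one fixed sample. Gutmann and Maymin (1987), Stefansson, Kim and Hsu (1988) and Hung and Fithian (2019) showed that comparing the winner with the runner-up suffices in certain permutation-symmetric models. Sood (2025) obtained the corresponding result for the top $k$ Gaussian means under any known covariance. For independent studies, Dickhaus et al. (2021) proved a hazard rate inequality for partial conjunction $p$-values.

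We prove that the factor two suffices much more widely.

1. For Gaussian data and arbitrary convex cells, the two-sided $p$-value of the least significant wall is uniformly conservative given any false label. This holds with an unknown covariance estimated on as little as one degree of freedom. An analogue holds for sign tests under any distribution (Theorems 2.1 and 2.2).
2. An adaptive, interactive procedure therefore controls $\mathrm{FDR}_{\rm lab}$ in the strong sense (Theorem 2.3).
3. With known covariance, or with sign tests, the data can be monitored continually and the label can change at every look. One-dimensional boundaries still control the error (Theorem 3.1).

The known-covariance case of the first statement also follows from Gaussian isoperimetry (Sudakov and Tsirelson, 1974; Borell, 1975). To our knowledge, the unknown-covariance, distribution-free and sequential results are new even for a single unit and the problem of verifying a winner.

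### 1.1 Notation and assumptions

We write $\phi$ for the standard normal density and $\bar F_\nu$ for the upper tail of Student's distribution with $\nu$ degrees of freedom. The normal tail is $\bar F_\infty$. Simple symmetric random walk is denoted by $S_n$. Each unit satisfies one of the next two assumptions, in which we drop the index $i$.

**Assumption 1 (Gaussian unit).** We observe $z\sim N(\theta,\Sigma)$ in $\mathbb R^d$, with $\Sigma$ positive definite. We also observe an independent matrix $\hat\Sigma$ of one of three kinds:

- (a) $\hat\Sigma=\Sigma$, in which case $\nu=\infty$;
- (b) $\hat\Sigma=\Sigma\,\chi^2_\nu/\nu$;
- (c) $\nu\hat\Sigma$ is Wishart with scale $\Sigma$ and $\nu$ degrees of freedom.

In (b) and (c), $\nu$ is any positive integer. The labels are pairwise disjoint, nonempty, open, convex, proper subsets of $\mathbb R^d$, fixed in advance. A label $C$ is true if $\theta\in C$, and it is selected if $z\in C$.

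If $\theta$ lies on a wall, every label is false, just as both signs are false for a zero effect. For the selected cell $C$, put

$$
T\equiv\inf\left\{\frac{b^\top z-\gamma}{(b^\top\hat\Sigma b)^{1/2}}:\ |b|=1,\ C\subseteq\{y:b^\top y>\gamma\}\right\},\qquad p\equiv2\bar F_\nu(T), \tag{1.1}
$$

where a zero denominator gives $+\infty$. For nonsingular $\hat\Sigma$, this $T$ is the estimated Mahalanobis distance from $z$ to the boundary of $C$.

For a polyhedron, $T$ is the smallest $t$-statistic among the defining inequalities, by Farkas' lemma and the triangle inequality. It is then the intersection–union statistic of Sasabuchi (1980) and Berger (1982), applied here to a cell chosen from the data.

**Assumption 2 (sign-test unit).** We observe i.i.d. $X_1,\dots,X_n$ from an arbitrary distribution. There are finitely many labels. Each label $a$ has a nonempty finite set $\mathcal B_a$ of measurable functions with values in $\{-1,1\}$. For any $a\ne a'$, some $\xi\in\mathcal B_a$ has $-\xi\in\mathcal B_{a'}$. The label $a$ is true if $\mathbb E\xi(X_1)>0$ for all $\xi\in\mathcal B_a$. It is selected if $\sum_j\xi(X_j)>0$ for all $\xi\in\mathcal B_a$.

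At most one label is true, and at most one is selected. For the selected label $a$, put

$$
T\equiv\min_{\xi\in\mathcal B_a}\sum_{j=1}^n\xi(X_j),\qquad p\equiv\frac{P(S_n\ge k)}{P(S_n>0)}\bigg|_{k=T}. \tag{1.2}
$$

For odd $n$ this is the usual two-sided sign-test $p$-value. For even $n$ it is that $p$-value conditioned on $S_n\ne0$.

Under either assumption, we set $T=0$ and $p=1$ if no label is selected. Let $\mathcal P=(0,1]$ under Assumption 1. Under Assumption 2, let $\mathcal P$ be the set of values of the ratio in (1.2) for $k=1,\dots,n$.

## 2 Label control with an adaptive procedure

The Gaussian results rest on the following inequality.

**Theorem 2.1 (Hazard rate of the smallest Student statistic).** *Let $(Z_1,\dots,Z_N)$ be a Gaussian vector with unit variances and $\mathbb EZ_1\le0$. Let $W_1,\dots,W_N$ be jointly Gaussian, each distributed as $N(0,I_\nu)$, and independent of $Z$. Put $T=\min_b\sqrt\nu Z_b/|W_b|$. Then*

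$$
c\longmapsto\frac{P(T\ge c)}{\bar F_\nu(c)}\quad\text{is nonincreasing on }(0,\infty).
$$

*The same holds for $\nu=\infty$ with $T=\min_bZ_b$.*

All correlations, and all the other means, are arbitrary. The weaker bound $P(T\ge c)\le\bar F_\nu(c)$ is immediate, but summing it over $K$ cells produces a factor $K$. The theorem gives $P(T\ge c)\le2\bar F_\nu(c)P(T>0)$, and the probabilities of selecting the different cells sum to at most one.

The difficulty is that each wall has its own random denominator, and these denominators affect which wall is least significant. Appendix A.1 derives two lower bounds on the rate at which probability crosses the walls. One comes from moving the numerators and the other from moving the denominators. The two are then combined with weights that lose nothing when $N=1$ and $\mathbb EZ_1=0$.

**Theorem 2.2 (Uniform conservativeness).** *Under Assumption 1 or 2, let $a$ be a false label. For every $\tau\in\mathcal P$ and $0<t\le\tau$,*

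$$
P(\hat a=a,\ p\le t)\le\frac t\tau\,P(\hat a=a,\ p\le\tau). \tag{2.1}
$$

*In particular, $P(\text{a false label is selected and }p\le t)\le t$.*

Allowing $\tau<1$ matters in several dimensions. A unit lying near many walls tends to have $p$ close to one, which inflates Storey's estimate of the number of nulls. Inequality (2.1) lets us discard such units.

The idea of discarding is due to Zhao, Small and Su (2019) and Ellis, Pecanka and Goeman (2020); see also Tian and Ramdas (2019). Algorithm 1 combines it with gradual revelation of the data, in the spirit of Lei and Fithian (2018).

> **Algorithm 1: adaptive label discovery at level $q\in(0,1)$**
>
> **Input:** finite grids $\mathcal G_i\subseteq\mathcal P_i$, each containing $1$.
>
> 1. Let $\mathcal M$ be the set of units with a selected label, and set all $\tau_i=1$. The analyst sees the selected labels, any fixed side information, and the data of the units outside $\mathcal M$.
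> 2. As often as desired, the analyst picks $i\in\mathcal M$ and lowers $\tau_i$ within $\mathcal G_i$. If now $p_i>\tau_i$, unit $i$ leaves $\mathcal M$ and its data are revealed.
> 3. The analyst chooses $\lambda\in(0,1)$ from what has been seen. Put $v_i=p_i/\tau_i$ for $i\in\mathcal M$, and $\hat N=(1+|\{i\in\mathcal M:v_i>\lambda\}|)/(1-\lambda)$.
> 4. Let $R$ be the largest $k\ge0$ such that at least $k$ of the $v_i$ are at most $\lambda\wedge(qk/\hat N)$.
>
> **Output:** the labels $\hat a_i$ of the units $i\in\mathcal M$ with $v_i\le\lambda\wedge(qR/\hat N)$.

**Theorem 2.3 ($\mathrm{FDR}_{\rm lab}$ control).** *If the units are independent and each satisfies Assumption 1 or 2, Algorithm 1 has $\mathrm{FDR}_{\rm lab}\le q$.*

*More generally, after step 2 one may apply to $(v_i)_{i\in\mathcal M}$ any procedure that controls the false discovery rate, or the familywise error rate, for independent $p$-values with super-uniform nulls. The same rate is then controlled for the declared labels.*

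With two signs, and with step 2 omitted, Algorithm 1 is the procedure $\mathrm{STS}_{\rm dir}$ of Leung and Tran. Treating wrong signs as a random set of nulls is an idea used by Barber and Candès (2019), by Leung and Tran, and by Heller and Solari (2023). The new ingredient is (2.1).

For cones and known covariance, the $p$-value cannot be improved among monotone tests. The proof adapts an argument of Lehmann (1952) and Laska and Meisner (1989).

**Proposition 2.4 (Optimality).** *Under Assumption 1(a), let the cell $C$ be a polyhedral cone. Let $A\subseteq C$ be measurable with $A+C\subseteq A$. If $P_\theta(z\in A\mid z\in C)\le\alpha$ for every $\theta\notin C$, then $A\subseteq\{p\le\alpha\}$.*

## 3 Label control under sequential sampling

Now let a unit supply an i.i.d. sequence $X_1,X_2,\dots$. We consider two cases.

- **(G)** $X_j\sim N(\theta,\Sigma)$ with $\Sigma$ known. At time $n$, Assumption 1(a) is applied to the sample mean, whose covariance is $\Sigma/n$.
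- **(S)** Assumption 2 is applied to $X_1,\dots,X_n$.

The labels do not depend on $n$. Write $\hat a_n$, $T_n$ and $p_n$ for the quantities at time $n$.

Let $T_n^0$ be the corresponding statistic for a single parameter that is exactly null. In case (G), it is $n^{-1/2}$ times a standard Gaussian random walk. In case (S), it is $S_n$. For a first look $n_0\ge1$ and a boundary $c=(c_n)_{n\ge n_0}$ with $c_n\in[0,\infty]$, define

$$
\alpha(c)\equiv P(|T_n^0|>c_n\text{ for some }n\ge n_0).
$$

**Theorem 3.1 (One-dimensional boundaries suffice).** *In case (G) or (S), fix $n_0$. There is a number $w\in[0,1]$, depending on the law of the data and on the labels, such that for every boundary $c$ and every $\lambda\in(0,1)$,*

$$
P(\hat a_n\text{ is false and }T_n>c_n\text{ for some }n\ge n_0)\le w\,\alpha(c), \tag{3.1}
$$

$$
P(p_{n_0}>\lambda)\ge w(1-\lambda). \tag{3.2}
$$

Since $w\le1$, any symmetric group-sequential or anytime-valid boundary keeps its level. The bound $\alpha(c)$ is attained by two signs and a zero effect.

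The proof runs time backwards. Going forwards, the distance to the nearest wall may drift upwards even inside a false cell. Going backwards, sample means have no drift, whatever the true parameter. Manole and Ramdas (2023) use reverse martingales to bound convex functionals. Here the relevant functional is concave on each cell, and we compare it with a reflected process.

Inequality (3.2) shows that the first look carries information about $w$, so adaptivity remains possible.

Fix $\lambda\in(0,1)$. For each unit, fix a first look and boundaries $c(u)$, $0<u<1$, that are nonincreasing in $u$ and satisfy $\alpha(c(u))\le u$. Let $I_i$ indicate that the first-look $p$-value of unit $i$ exceeds $\lambda$. Such units are abandoned. Every other unit is stopped at a finite time $n\ge n_0$ that may depend arbitrarily on its own data. At that time it receives its current label and the value $v_i=\inf\{u:T_n>c_n(u)\}$, with $\inf\emptyset=\infty$.

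**Corollary 3.2.** *Suppose the units are independent and each is of type (G) or (S). Put $\hat N=(1+\sum_iI_i)/(1-\lambda)$. Let $R$ be the largest $k\ge0$ such that at least $k$ retained units have $v_i\le qk/\hat N$. Declaring the labels of the retained units with $v_i\le qR/\hat N$ gives $\mathrm{FDR}_{\rm lab}\le q$.*

## 4 Examples

**The best of $d$ treatments.** Take $n\ge2$ Gaussian vectors with unknown covariance. Then $p$ is the largest two-sided paired $t$-test $p$-value between the observed winner and its rivals. For $n=5$ and level $0.05$, the critical value is $2.78$ for every $d$. A Bonferroni correction over $d=1000$ possible winners would require $15.5$.

**Other convex labels.** The same rule covers complete rankings, top-$k$ sets, and up/flat/down profiles defined by a tolerance. It also covers the identity of a shortest path, a best matching or a minimum spanning tree with noisy edge weights. In each case, the weights for which a given solution is the unique optimum form an open convex cone.

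**Pairwise preferences.** Let each observation be a judge's comparisons of all pairs of $d$ items, with ties broken at random. Let $\mathcal B_a$ record whether $a$ beats each rival. The label $a$ is then true when a majority of the population prefers $a$ to each other item. By Theorem 3.1, a sequential sign test designed for two items certifies such a winner among $d$, with no model for the preferences.

**The gain from adaptivity.** Take sign patterns with known $\Sigma=I_d$, and set $\tau_i=\lambda=1/2$. Algorithm 1 compares the $p$-values below $1/4$ with $qk/\hat m$, where

$$
\hat m=4\bigl(1+|\{i:1/4<p_i\le1/2\}|\bigr).
$$

A unit with $\theta_i=0$ has $P(p_i\le t)=t^d$, so its expected contribution to $\hat m$ is $4(2^{-d}-4^{-d})$. This equals $1$ for $d=1$, about $0.12$ for $d=5$, and about $0.004$ for $d=10$. For signs, adaptivity helps mainly when zero effects are rare. In several dimensions it can help greatly even when almost all effects are zero.

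## 5 Discussion

In the models considered here, the price of choosing among mutually exclusive conclusions is already contained in a two-sided $p$-value.

The proof of (2.1) treats one cell at a time, so it also applies to overlapping claims about a Gaussian mean. Suppose a countable family of open convex claims is given, and at most $k$ of them can hold at once. Summing (2.1) with $\tau=1$ shows that the threshold $\alpha/k$ controls the familywise error rate at $\alpha$.

Convexity cannot simply be dropped. For $C=\{y:|y|>1\}$, $\theta=0$ and known $\Sigma=I_d$, the distance from $z$ to the boundary is of order $\sqrt d$.

We have not extended the reflection mask in Leung and Tran's second procedure, ZDIRECT. The likelihood ratio ordering behind it fails here. For the positive quadrant with $\theta=(0,\mu)$ and known $\Sigma=I_2$, the density of $T$ on that cell, divided by $\phi$, has derivative

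$$
\phi(r-\mu)\left\{\mu\bar F_\infty(r)/\phi(r)-2\right\}.
$$

This is positive near $r=0$ when $\mu=2$.

Three further limits apply. The units must be independent for Theorem 2.3 and Corollary 3.2. The sequential results require the whole vector to be observed at each step. We have not proved a sequential result for an estimated covariance.

## Appendix A. Additional content for Section 2

### A.1 Proof of Theorem 2.1

We begin with three lemmas. Fix $\nu<\infty$ and $c>0$. Put $Y_b=c|W_b|/\sqrt\nu$, and let $H$ be the common distribution function of the $Y_b$. For $y>0$ define

$$
\kappa(y)=\frac{H'(y)}{H(y)},\qquad k(y)=y\kappa(y),\qquad \Lambda=\frac{\int_0^\infty kH\phi}{\int_0^\infty H\phi}.
$$

Since $\bar F_\nu(c)=\int_0^\infty H\phi$, and $H(y)$ depends on $(y,c)$ only through $y/c$,

$$
\Lambda=-c\,\bar F_\nu'(c)/\bar F_\nu(c). \tag{A.1}
$$

**Lemma A.1.** *The function $k$ is strictly decreasing and log-concave. The function*

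$$
\eta_0(y)\equiv\frac1{H(y)\phi(y)}\int_0^y(k-\Lambda)H\phi
$$

*satisfies $0<\eta_0(y)<y$ and*

$$
\{y-\eta_0(y)\}\kappa(y)+y\eta_0(y)-\eta_0'(y)=\Lambda. \tag{A.2}
$$

*Proof.* The density $H'(y)$ is proportional to $y^{\nu-1}e^{-\nu y^2/(2c^2)}$. Hence

$$
\frac1{k(y)}=\int_0^1u^{\nu-1}\exp\left\{\frac{\nu y^2(1-u^2)}{2c^2}\right\}du.
$$

The right side is strictly increasing. It is log-convex because it is a mixture of log-convex functions.

The function $(k-\Lambda)H\phi$ has total integral zero and changes sign once, from positive to negative. Thus $\eta_0>0$. Differentiating $H\phi\eta_0$ gives (A.2).

Finally, $H\phi\,(y-\eta_0)$ tends to zero at both $0$ and $\infty$. Its derivative is $(1+\Lambda-y^2)H\phi$, which is first positive and then negative. So $y-\eta_0>0$. ∎

For $r\in(0,\infty)^N$, write $M(r)=P(Y_b\le r_b\text{ for all }b)$.

**Lemma A.2.** *If $r_*=\min_br_b$ and $h>0$, then*

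$$
M(r+h\mathbf 1)\ge\frac{H(r_*+h)}{H(r_*)}M(r).
$$

*Proof.* Write $W_b=L_bG$, where $G$ is a standard Gaussian vector and $L_bL_b^\top=I_\nu$. Let $*$ denote an index attaining the minimum. Condition on the direction of $W_*$ and on $G-L_*^\top W_*$. Then $Y_*$ still has law $H$, and every $Y_b$ is a $1$-Lipschitz function of $Y_*$.

Put $\rho=H(r_*+h)/H(r_*)$ and $\psi(y)=H^{-1}(\rho H(y))$ for $0\le y\le r_*$. Because $\kappa$ decreases, $H(y+h)/H(y)\ge\rho$ for $0<y\le r_*$. Therefore $y\le\psi(y)\le y+h$.

Let $J\subseteq[0,r_*]$ be the set of values of $Y_*$ at which $Y_b\le r_b$ for all $b$. At every value in $\psi(J)$ we have $Y_b\le r_b+h$ for all $b$. Since $H(Y_*)$ is uniform, $\psi(J)$ has $\rho$ times the probability of $J$. Averaging over the conditioning proves the lemma. ∎

**Lemma A.3.** *Let $r:\mathbb R\to\mathbb R$ be concave and $1$-Lipschitz, with $r(x)\le x$, and let $I=\{x:r(x)>0\}$. Suppose $g:I\to[0,1]$ is continuously differentiable, $e$ is continuous on $I$, and*

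$$
e\ge g',\qquad e\ge\kappa(r)g.
$$

*Then $\int_Ire\phi\ge\Lambda\int_Ig\phi$.*

*Proof.* We may assume that $I$ is nonempty. It is an open interval contained in $(0,\infty)$. Define

$$
\eta(x)=\min_{r(x)\le y\le x}\eta_0(y),\qquad x\in I.
$$

This function is locally Lipschitz, and $0<\eta<r$ by Lemma A.1. We claim that, wherever $\eta$ is differentiable,

$$
(r-\eta)\kappa(r)+x\eta-\eta'\ge\Lambda. \tag{A.3}
$$

Fix such an $x$, and let $y_*$ attain the minimum. For small $h>0$, the Lipschitz property gives $y_*+h\in[r(x+h),x+h]$. Hence $\eta(x+h)\le\eta_0(y_*+h)$, and

$$
\eta'(x)\le\eta_0'(y_*). \tag{A.4}
$$

Abbreviate $r=r(x)$ and $\eta=\eta(x)$. For $y>\eta$ put

$$
Q(y)=(y-\eta)\kappa(y)=(1-\eta/y)k(y).
$$

Both factors on the right are log-concave, so $Q$ is log-concave. By (A.2),

$$
Q(y)=\Lambda+\eta_0'(y)-y\eta\qquad\text{whenever }\eta_0(y)=\eta. \tag{A.5}
$$

We next show that $Q(r)\ge Q(y_*)$. This is trivial if $y_*=r$, so suppose $y_*>r$. Then $\eta_0'(y_*)\le0$ by minimality.

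Since $\eta_0(0+)=0$ and $\eta_0(r)\ge\eta$, there is a first point $y_1$ at which $\eta_0=\eta$. It satisfies $\eta<y_1\le r$ and $\eta_0'(y_1)\ge0$. Now (A.5) gives $Q(y_1)\ge Q(y_*)$. As $r\in[y_1,y_*]$, log-concavity gives $Q(r)\ge Q(y_*)$.

Combining this with $x\ge y_*$, (A.4) and (A.5), we obtain

$$
Q(r)+x\eta-\eta'(x)\ge Q(y_*)+y_*\eta-\eta_0'(y_*)=\Lambda.
$$

This proves (A.3).

The two assumptions on $e$ give $re\ge(r-\eta)\kappa(r)g+\eta g'$. Integrate against $\phi$ over $[x_1,x_2]\subset I$, and integrate the last term by parts. By (A.3),

$$
\int_{x_1}^{x_2}re\phi\ge\Lambda\int_{x_1}^{x_2}g\phi+\bigl[\eta g\phi\bigr]_{x_1}^{x_2}.
$$

The boundary term at $x_2$ is nonnegative. The term at $x_1$ tends to zero as $x_1\downarrow\inf I$, because $\eta<r$ and $r(x_1)\to0$. Monotone convergence completes the proof. ∎

*Proof of Theorem 2.1.* First replace $W_b$ by $\sqrt{1-\varepsilon}\,W_b+\sqrt\varepsilon\,W_b'$, where the $W_b'$ are new independent $N(0,I_\nu)$ vectors. The hypotheses are preserved. As $\varepsilon\downarrow0$, the perturbed statistic converges almost surely to $T$, which has no atoms. So it suffices to treat the perturbed variables.

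Given the original $W$, the perturbed $Y_b$ are independent. Their densities are continuous on $(0,\infty)$ and bounded on bounded sets, uniformly in $W$. Thus $M$ is continuously differentiable. Also $0\le\partial_bM(r)\le H'(r_b)$, and $yH'(y)$ is bounded uniformly in $y$ and $c$.

Write $\Pi(c)=P(T\ge c)=\mathbb E[M(Z);\ \min_bZ_b>0]$. The function $M(r)$ depends on $(r,c)$ only through $r/c$. The bounds above allow differentiation under the expectation, giving

$$
\begin{aligned}
-c\,\Pi'(c)&=\mathbb E\Bigl[\sum_bZ_b\,\partial_bM(Z);\ \min_bZ_b>0\Bigr]\\
&\ge\mathbb E\Bigl[\bigl(\min_bZ_b\bigr)\sum_b\partial_bM(Z);\ \min_bZ_b>0\Bigr].
\end{aligned} \tag{A.6}
$$

Put $x=Z_1-\mathbb EZ_1$, which is standard normal. Write $Z=\beta x+Z^\circ$, where $Z^\circ$ is independent of $x$ and $|\beta_b|\le1$. Condition on $Z^\circ$, and set

$$
r(x)=\min_b(\beta_bx+Z_b^\circ),\qquad g(x)=M(\beta x+Z^\circ),\qquad e(x)=\sum_b\partial_bM(\beta x+Z^\circ).
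$$

The function $r$ is concave and $1$-Lipschitz, and $r(x)\le x+\mathbb EZ_1\le x$. On $\{r>0\}$ we have $g'=\sum_b\beta_b\partial_bM\le e$. Letting $h\downarrow0$ in Lemma A.2 gives $e\ge\kappa(r)g$.

Lemma A.3 and (A.6) therefore yield $-c\,\Pi'(c)\ge\Lambda\Pi(c)$. By (A.1), the derivative of $\Pi/\bar F_\nu$ is nonpositive at the arbitrary point $c>0$.

For $\nu=\infty$, take all the $W_b$ equal and let $\nu\to\infty$. ∎

### A.2 Proof of Theorem 2.2

*Gaussian units.* Let $\theta\notin C$. Choose a countable dense subset $(b_j,\gamma_j)_{j\ge1}$ of the pairs allowed in (1.1). By separation, we may arrange that $b_1^\top\theta\le\gamma_1$. Let $t_j$ be the corresponding ratios in (1.1), and put

$$
Z_j=\frac{b_j^\top z-\gamma_j}{(b_j^\top\Sigma b_j)^{1/2}}.
$$

In case (a), $t_j=Z_j$. In the other cases, $t_j=\sqrt\nu Z_j/|W_j|$ with $W_j$ as in Theorem 2.1. In case (b), all the $W_j$ coincide. In case (c), write $\nu\hat\Sigma=\sum_{l\le\nu}E_lE_l^\top$ with independent $E_l\sim N(0,\Sigma)$, and take $W_j=(b_j^\top E_l)_{l\le\nu}/(b_j^\top\Sigma b_j)^{1/2}$.

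Apply Theorem 2.1 to $\min_{j\le N}t_j$ and let $N\to\infty$. It follows that $P(\inf_jt_j\ge c)/\bar F_\nu(c)$ is nonincreasing for $c>0$.

If $\inf_jt_j\ge c>0$, then $z$ lies in the closure of $C$, and hence almost surely in $C$. When $z\in C$, the ratio in (1.1) is a continuous function of $(b,\gamma)$ with values in $(0,\infty]$. So $\inf_jt_j=T$, and $T>0$ because $C$ is open.

Thus $P(z\in C,\ p\le t)/t$ is nondecreasing on $(0,1)$. Since $p<1$ on $\{z\in C\}$, this extends to $t=1$ and proves (2.1).

*Sign-test units.* Choose $\xi_0\in\mathcal B_a$ with $\pi\equiv P(\xi_0(X_1)=1)\le1/2$. If $\pi=0$, the label is never selected, so assume $\pi>0$.

Let $U_j$ and $V_j$ be independent draws from the law of $X_1$ given $\xi_0=1$ and given $\xi_0=-1$, respectively. Let $L\sim\mathrm{Bin}(n,\pi)$ be independent of them. Up to order, the sample has the law of $(U_1,\dots,U_L,V_{L+1},\dots,V_n)$.

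Condition on all the $U_j$ and $V_j$. For the sample with $L=l$, let $f(l)$ be the minimum over $\xi\in\mathcal B_a$ of the number of observations with $\xi=1$. Then $f(l)\le l$ and $|f(l+1)-f(l)|\le1$.

For $1\le k\le n$, split $\{l:f(l)\ge k\}$ into maximal integer intervals $[i,j]$. Each has $i\ge k$ and $f(i)=k$. Moreover,

$$
\frac{P(i\le L\le j)}{P(L=i)}\le\sum_{h=0}^{n-i}\prod_{s=0}^{h-1}\frac{(n-i-s)\pi}{(i+s+1)(1-\pi)}\le\frac{P(L_0\ge k)}{P(L_0=k)},
$$

where $L_0\sim\mathrm{Bin}(n,1/2)$. The last step holds because the sum decreases in $i$ and increases in $\pi$.

Summing over the intervals and removing the conditioning gives

$$
P(f(L)=k)\ge\frac{P(L_0=k)}{P(L_0\ge k)}\,P(f(L)\ge k).
$$

Hence $P(f(L)\ge k)/P(L_0\ge k)$ is nonincreasing in $k$. The label $a$ is selected exactly when $2f(L)-n>0$, and then $T=2f(L)-n$. This proves (2.1) for $t,\tau\in\mathcal P$. For other $t$, round $t$ down to $\mathcal P\cup\{0\}$.

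In both models, the last assertion of the theorem follows by taking $\tau=1$ and summing over the countably many false labels. ∎

### A.3 Proof of Theorem 2.3

The next lemma is a form of the leave-one-out argument of Benjamini, Krieger and Yekutieli (2006) and Blanchard and Roquain (2009). In it, $E_i$ indicates a false label.

**Lemma A.4.** *Let $(v_i,I_i,E_i)\in[0,\infty]\times\{0,1\}^2$ be independent over $i$, and suppose that*

$$
P(E_i=1,\ I_i=0,\ v_i\le t)\le\frac{t\,P(I_i=1)}{1-\lambda}\qquad\text{for all }t>0. \tag{A.7}
$$

*Put $\hat N=(1+\sum_iI_i)/(1-\lambda)$. Let $R$ be the largest $k\ge0$ such that at least $k$ indices have $I_i=0$ and $v_i\le qk/\hat N$. Let $\mathcal R$ be the set of these indices at $k=R$. Then $\mathbb E[\sum_{i\in\mathcal R}E_i/(1\vee|\mathcal R|)]\le q$.*

*Proof.* Maximality gives $|\mathcal R|=R$. Let $\hat N_i$ and $R_i\ge1$ be the values obtained after replacing $(v_i,I_i)$ by $(0,0)$. They are independent of the $i$th triple, and they equal $\hat N$ and $R$ whenever $i\in\mathcal R$. By (A.7), the contribution of unit $i$ is at most

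$$
\mathbb E\,\frac{\mathbf 1(E_i=1,\ I_i=0,\ v_i\le qR_i/\hat N_i)}{R_i}\le q\,\mathbb E\,\frac{P(I_i=1)}{1+\sum_{j\ne i}I_j}=q\,\mathbb E\,\frac{I_i}{1\vee\sum_jI_j}.
$$

The sum over $i$ is at most $q$. ∎

*Proof of Theorem 2.3.* Condition on any external randomness used by the analyst. There are countably many possibilities for the final set $\mathcal M$, its labels $(a_i)_{i\in\mathcal M}$ and its thresholds $(\tau_i)_{i\in\mathcal M}$. Fix one.

A unit that stays in $\mathcal M$ affects the analyst's decisions only through its label and the fact that it has not left. The event that this possibility occurs therefore has the form

$$
A\cap\bigcap_{i\in\mathcal M}\{\hat a_i=a_i,\ p_i\le\tau_i\},
$$

where $A$ depends only on the units outside $\mathcal M$.

Condition on this event and on the data of those outside units. The $v_i$, $i\in\mathcal M$, remain independent, while $\lambda$ and the set of false labels are now fixed. By (2.1), each $v_i$ with a false label is super-uniform. This proves the second assertion.

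With $I_i=\mathbf 1(v_i>\lambda)$, super-uniformity gives (A.7) for the false labels, and (A.7) is trivial for the true ones. Lemma A.4 proves the first assertion. ∎

### A.4 Proof of Proposition 2.4

Write $C=\{y:b_j^\top y>0\text{ for all }j\}$ with no redundant inequality and with $b_j^\top\Sigma b_j=1$. Take $z_0\in A$, and number the inequalities so that $T(z_0)=b_1^\top z_0$.

Choose $y$ in the relative interior of the first facet, so that $b_1^\top y=0$ and $b_j^\top y>0$ for $j\ne1$. For $\theta=sy\notin C$ and $s\to\infty$,

$$
P_\theta(z\in C)\to\tfrac12,\qquad P_\theta(z\in A)\ge P_\theta(z-z_0\in C)\to\bar F_\infty(T(z_0)).
$$

Hence $2\bar F_\infty(T(z_0))\le\alpha$. ∎

## Appendix B. Additional content for Section 3

### B.1 Proof of Theorem 3.1 in case (G)

A linear change of coordinates reduces the problem to $\Sigma=I_d$. Let $Y_s=\theta+W_s$, where $W$ is standard Brownian motion in $\mathbb R^d$. Comparing covariances shows that the sequence of sample means has the law of $(Y_{1/n})_{n\ge1}$.

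Let $\mathcal W$ be the complement of the union of the cells. It is closed and contains the boundary of each cell. Put $D(y)=\operatorname{dist}(y,\mathcal W)$, so that $T_n=\sqrt n\,D(Y_{1/n})$. Define

$$
\zeta=\inf\{s\ge0:Y_s\in\mathcal W\},\qquad w=P(\zeta\le1/n_0).
$$

If $\hat a_n$ is false, the path from $\theta$ to $Y_{1/n}$ meets the boundary of that cell. Thus $\zeta\le1/n$.

On the closure of each cell, $D$ is an infimum of affine functions and so is concave. A concave function on an open convex set is differentiable almost everywhere, and its gradient is continuous on the set where it exists (Rockafellar, 1970, Theorem 25.5).

At such points of a cell, set $u(y)=\nabla D(y)$, which is a unit vector. Elsewhere let $u(y)$ be a fixed unit vector. By Lévy's characterization,

$$
B_s=\int_0^su(Y_v)^\top dW_v
$$

is a standard Brownian motion in the filtration of $W$.

Fix rationals $0<s<s'$, and put $\sigma=s'\wedge\inf\{v\ge s:Y_v\in\mathcal W\}$. For a partition of $[s,s']$, let $[v]$ denote the last partition point not exceeding $v$. Applying concavity on each subinterval gives, almost surely,

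$$
D(Y_\sigma)-D(Y_s)\le\int_s^\sigma u(Y_{[v]})^\top dW_v.
$$

Along dyadic partitions, the integrand converges to $u(Y_v)$ for almost every $(v,\omega)$ with $v<\sigma$. By bounded convergence and the Itô isometry, the right side converges in $L^2$ to $B_\sigma-B_s$.

Consequently, almost surely, $D(Y_{s'})-D(Y_s)\le B_{s'}-B_s$ on every rational interval during which $Y$ avoids $\mathcal W$. Let the left endpoint decrease to the last visit to $\mathcal W$, and use continuity. This gives

$$
D(Y_s)\le B_s-\min_{\zeta\le v\le s}B_v\qquad\text{for all }s\ge\zeta.
$$

Take an independent Brownian motion $B'$, and put $\tilde B_s=B'_{s\wedge\zeta}+B_s-B_{s\wedge\zeta}$. By the strong Markov property, $\tilde B$ is a standard Brownian motion conditionally on $\zeta$.

The process $U_s=\tilde B_s-\min_{v\le s}\tilde B_v$ is therefore independent of $\zeta$. By Lévy's identity, it has the law of the absolute value of a Brownian motion. Hence $(\sqrt n\,U_{1/n})_n$ has the law of $(|T_n^0|)_n$, and

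$$
T_n\le\sqrt n\,U_{1/n}\qquad\text{whenever }\zeta\le1/n.
$$

The event in (3.1) is contained in

$$
\{\zeta\le1/n_0\}\cap\{\sqrt n\,U_{1/n}>c_n\text{ for some }n\ge n_0\},
$$

which has probability $w\,\alpha(c)$. The event $\{p_{n_0}>\lambda\}$ contains

$$
\{\zeta\le1/n_0\}\cap\{2\bar F_\infty(\sqrt{n_0}\,U_{1/n_0})>\lambda\},
$$

which has probability $w(1-\lambda)$. ∎

### B.2 Proof of Theorem 3.1 in case (S)

Put

$$
M_n=\max_a\min_{\xi\in\mathcal B_a}\sum_{j\le n}\xi(X_j),\qquad M_0=0.
$$

Then $M_n$ has the parity of $n$, its steps are $\pm1$, and $T_n=M_n\vee0$. Let $w=P(M_n\le0\text{ for some }n\ge n_0)$.

The selected label cannot change while $M_n$ stays positive, since some sum would have to jump from at least $1$ to at most $-1$. A false label has a sum with nonpositive drift, and that sum is almost surely nonpositive infinitely often. Thus, if $\hat a_n$ is false, then almost surely $M_k\le0$ for some $k>n$.

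Fix a horizon $N$, and let $\zeta_N=\max\{n\le N:M_n\le0\}$. Let $\mathcal F_n$ be generated by the unordered sample $\{X_1,\dots,X_n\}$ and by $X_{n+1},\dots,X_N$. With time running backwards, this is a filtration and $\zeta_N$ is a stopping time.

Given $\mathcal F_n$, the observation $X_n$ is uniform among the first $n$. Suppose $M_n=u>0$. A minimizing function $\xi$ of the selected label equals $1$ on $(n+u)/2$ observations. Removing one of these lowers that label's minimum to $u-1$. Every other label has minimum at most $-u$ before the removal, and so at most $1-u$ after it. Hence

$$
P(M_{n-1}=u-1\mid\mathcal F_n)\ge\frac{n+u}{2n}. \tag{B.1}
$$

The process $|S_n|$, read backwards, is a Markov chain. From $u>0$ at time $n$, it moves down with probability exactly $(n+u)/(2n)$, and otherwise it moves up. From $0$ it moves to $1$.

Given $\mathcal F_{\zeta_N}$, start a copy $U$ of this chain at time $\zeta_N$, drawn independently from its marginal law at that time. Initially $M\le0\le U$, and the two have the same parity. We can keep $M\le U$ at every backward step:

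- If $M\le U-2$, any pair of steps preserves the order.
- If $M=U=0$, then $U$ moves up.
- If $M=U>0$, (B.1) allows a coupling in which $M$ moves down whenever $U$ does.

It follows that

$$
P(T_n>c_n\text{ for some }n_0\le n\le\zeta_N)\le P(\zeta_N\ge n_0)\,\alpha(c).
$$

On $\{\zeta_N\ge n_0\}$, the value $p_{n_0}$ is at least the ordinary two-sided sign-test $p$-value of $U_{n_0}$. The latter is conditionally super-uniform, so

$$
P(p_{n_0}>\lambda)\ge P(\zeta_N\ge n_0)(1-\lambda).
$$

Let $N\to\infty$. Then $P(\zeta_N\ge n_0)\uparrow w$, and every time at which a false label is selected is eventually at most $\zeta_N$. This proves (3.1) and (3.2). ∎

### B.3 Proof of Corollary 3.2

Let $E_i$ indicate that unit $i$ is retained and has a false label when stopped. Set $v_i=\infty$ for abandoned units.

For $t<1$, apply (3.1) with the boundary $c(u)$ and let $u\downarrow t$. This gives $P(E_i=1,\ v_i\le t)\le w_it$. For $t\ge1$, the same bound follows from (3.1) with $c_n\equiv0$.

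By (3.2), $w_i\le P(I_i=1)/(1-\lambda)$, so (A.7) holds. Each triple $(v_i,I_i,E_i)$ depends only on its own unit, and Lemma A.4 applies. ∎
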